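# Online PCA : Competing with Adaptive Adversaries in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online principal component analysis, a learner announces a $k$-dimensional subspace of $\mathbb R^d$ before each data point arrives. When the points may depend on the learner's earlier choices, known methods with sublinear regret take time quadratic in $d$ per round. We give a method with the minimax regret $\mathcal O(\sqrt{kT})$ whose expected time per round is $\tilde{\mathcal O}(dk)$, which is the cost of writing down the subspace. For $k=1$, we also compete in time $\tilde{\mathcal O}(d)$ with every moving comparator, at the optimal rate up to a logarithm. Both methods combine sketching with sampling, and the second uses the forgetting that lets mirror descent follow dynamic comparators. As an application, we approximate a max-min semidefinite program over $n$ points in time nearly linear in $n+d$.

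## I. Introduction

We study a game of $T$ rounds between a *learner* and *nature*. In round $t$, the learner draws an orthogonal projector $P_t$ on $\mathbb R^d$ of rank at most $k$, given by an orthonormal basis. At the same time, nature picks a point $x_t$ with $\|x_t\|\le1$. The learner sees $x_t$ and gains $x_t^\top P_tx_t$. Its *static* regret is
$$\mathbf{Reg}^s_T\triangleq\max_{U}\sum_{t=1}^Tx_t^\top(U-P_t)x_t,$$
where $U$ ranges over projectors of rank $k$. For a sequence of such projectors, the *dynamic* regret and the *regularity* are
$$\mathbf{Reg}^d_T(U_{1:T})\triangleq\sum_{t=1}^Tx_t^\top(U_t-P_t)x_t,\qquad C_T(U_{1:T})\triangleq\sum_{t=2}^T\|U_t-U_{t-1}\|_1,$$
where $\|\cdot\|_1$ is the nuclear norm. Nature is *oblivious* if it fixes the points in advance, and *adaptive* if it may react to earlier rounds.

The minimax static regret is $\Theta(\sqrt{kT})$ for $k\le d/2$ [1], [2], and the methods of those papers maintain the eigendecomposition of a $d\times d$ matrix. A line of work has tried to lower this cost [3]–[6]. Garber [7] pointed out that all of these methods need at least quadratic time per point, whereas linear time suffices for i.i.d. data, and asked whether a linear-time gradient method can minimize regret against an adversary.

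Linear time was recently achieved for oblivious nature [8]. The problem as formulated in [5], [6] allows adaptive nature, which is the case needed when the learner plays a game or solves a semidefinite program. This case needs a different approach. Suppose $k=1$ and the learner plays unit vectors $v_t$. Nature can pick a unit vector $x_t\perp v_{t-1}$ inside a fixed plane. The learner then gains at most $\|v_t-v_{t-1}\|^2$ in round $t$, while some fixed direction gains at least $T/2$ in total. Thus every method whose plays move slowly has linear regret.

Our first contribution settles the running-time question for adaptive nature, up to logarithmic factors. For every $k$, we obtain expected regret $\mathcal O(\sqrt{kT})$ in expected time $\tilde{\mathcal O}(dk)$ per round. This holds even if nature sees the learner's entire state. Our second contribution is a method for $k=1$ with dynamic regret $\tilde{\mathcal O}(\sqrt{T(1+C_T)})$ against all comparator sequences at once, in time $\tilde{\mathcal O}(d)$.

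Our dynamic regret bound builds on Jadbabaie, Rakhlin, Shahrampour and Sridharan [9]. They show that mirror descent with a Lipschitz Bregman divergence pays for a moving comparator in proportion to $C_T$, and they enforce the Lipschitz condition by keeping the weights above a floor. They tune a non-monotone step size from statistics observed during play, discarding state whenever a doubling condition is met.

Our method for $k=1$ uses such a floor, which also saves computation. With a floor, the weight matrix is the identity plus a low-rank part. We tune the step size to the size of that part and process only a matching fraction of the points. For $k>1$, discarding part of the state at each doubling creates a negative term in the regret, and this term absorbs the sampling errors that adaptive nature could exploit.

## II. Preliminaries and Problem Formulation

### A. Notation

Assume $T\ge\max\{4,k\}$. Nature may choose $x_t$ using everything that happened before round $t$, including the learner's random bits. It does not see the random bits of round $t$. We write $\mathbb E_t$ for expectation given that history and $x_t$.

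For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|A\|$ is the operator norm, and $\lambda_i(A)$ is the $i$-th largest eigenvalue (zero if $i>d$). Scalar functions act on eigenvalues, and $A-c$ means $A-cI$.

Set $\nu=T^{-3}$. For $Y\succeq0$, the matrix $\mathcal S_\theta(Y)$ is obtained by replacing each eigenvalue $y$ with $(y-\theta)_+$, rounded down to a multiple of $\nu$. Hence
$$Y\preceq\mathcal S_\theta(Y)+\theta+\nu.\tag{1}$$

Time is the number of operations on real numbers: arithmetic, comparisons, rounding, square roots, $\exp$, $\ln$ and uniform random draws. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

Our methods store a matrix $W=\sum_iw_iq_iq_i^\top$ with orthonormal $q_i$, weights $w_i\in[0,1]$ and $\sum_iw_i\le k$. To *play* $W$, we use systematic sampling [10]. Lay half-open intervals of lengths $w_i$ end to end from $0$, and draw $u$ uniformly from $[0,1)$. Output the $q_i$ whose intervals contain one of $u,u+1,\dots,u+k-1$. The resulting projector has mean $W$. Given the prefix sums of the weights, this takes time $\mathcal O(dk+k\log T)$.

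### B. Comparing with existing regret bounds and running times

| Reference | Nature | Regret | Time per round |
|---|---|---|---|
| [1], [2] | adaptive | $\mathcal O(\sqrt{kT})$ | at least $d^2$ |
| [5], [6], $k=1$ | adaptive | $\tilde{\mathcal O}(\sqrt T)$ | $\tilde{\mathcal O}(T^{1/4})$ products with $\sum_{s<t}x_sx_s^\top$ |
| [7], $k=1$ | perturbed i.i.d., with a gap | $\tilde{\mathcal O}(\sqrt T)$ | $\mathcal O(d)$ |
| [8], stated for $k=1$ | oblivious | $\mathcal O(\sqrt{T\log d\log T})$ | $\mathcal O(d)$ |
| Theorem 4, $k=1$ | adaptive | $\tilde{\mathcal O}(\sqrt{T(1+C_T)})$, dynamic | $\mathcal O(d\log^3T)$ expected |
| Theorem 7 | adaptive | $\mathcal O(\sqrt{kT})$ | $\mathcal O(dk\log^7T)$ expected |

Each product in the second row costs up to $d\min\{d,T\}$. The methods of [5], [6], [8] also accept gain matrices of higher rank, which we do not consider. The method of [8] extends to $k>1$ and uses linear memory, whereas ours stores $\mathcal O(\sqrt{kT})$ vectors. Changing comparators for online PCA were studied in [11], using full eigendecompositions.

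Several of our tools are known. Shrinking eigenvalues is the step of Frequent Directions [12], and adding the shrinkage back to obtain an upper bound appears in [13]. Matrix gradient methods with capped rank were proposed for stochastic PCA in [14]. Updating on a random subset of rounds is label-efficient prediction [15].

### C. Comparison of Sketching and Sampling

An informal example explains the design. Suppose the points are spread almost evenly over $R\le\sqrt T$ orthogonal directions. A sketch that keeps all the contenders has rank $R$, so an update costs about $dR$. If we process each point with probability $p$, the estimated gain of a direction has error about $\sqrt{T/(Rp)}$.

Sketching alone is therefore slow when $R$ is large, and sampling alone is inaccurate when $R$ is small. With $p=1/R$, the error is $\sqrt T$ and the expected cost is $d$, for every $R$. We must find this balance online, while nature changes both $R$ and the directions.

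## III. Main Results

### A. Sketched Mirror Descent and Relation to Regularity

Part (a) of the first lemma is the summation by parts behind Lemma 1 of [9], written for the dual iterates. Part (b) applies it to sampling noise, using the trace-exponential method of [16].

**Lemma 1.** *Let $U_{1:T}$ range over sequences of rank-one projectors.*

*(a) If $H_1=0$ and $0\preceq H_t\preceq\gamma I$ for all $t$, then $\sum_{t=1}^T\langle U_t,H_{t+1}-H_t\rangle\le\gamma(1+C_T(U_{1:T}))$.*

*(b) Let $B_t$ be adapted symmetric matrices of rank at most one with $\mathbb E_te^{B_t}\preceq I$. Let $\delta\in(0,1)$ and $\Lambda=\ln(1+T^2/\delta)$. With probability at least $1-\delta$, all sequences satisfy $\sum_t\langle U_t,B_t\rangle\le\Lambda(1+C_T(U_{1:T}))$. In particular, $\sum_tB_t\preceq\Lambda I$.*

The next lemma shows that the eigenvectors of a sketch can be updated in time nearly linear in their size. It combines the methods of [17] and [18].

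**Lemma 2.** *Let $0\preceq S\preceq TI$ have rank $\rho\le T$ and eigenvalues that are multiples of $\nu$. Given its nonzero eigenpairs, a point $x$ with $\|x\|\le1$, and $h\in[1/T,1]$, one can compute in time $\mathcal O(d(\rho+1)\log^2T)$ a point $\tilde x$ with $\|\tilde x\|\le1$ and $\|\tilde x-x\|\le\nu$, together with the exact nonzero eigenpairs of $S+h\tilde x\tilde x^\top$.*

We begin with $k=1$. The method is matrix exponential weights, with the log-weights $S$ kept nonnegative. Its step size rises and falls with the rank of $S$.

> **Algorithm 1: Sketched Mirror Descent**
>
> Parameter: $\eta\in[1/T,1/2]$. Set $S=0$ and $R=\lfloor1/(2\eta)\rfloor$. In round $t$:
>
> 1. Play $W_t=(e^S-I)/T$ and observe $x_t$.
> 2. Set $h_t=2\eta(\operatorname{rank}S+1)$ and $p_t=\eta/(1-e^{-h_t})$. Draw $\xi_t\sim\mathrm{Bernoulli}(p_t)$. If $\xi_t=0$, end the round.
> 3. Compute $Y=S+h_t\tilde x_t\tilde x_t^\top$ by Lemma 2.
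> 4. Set $\theta_t=\max\{(e^{h_t}-1)(\tilde x_t^\top W_t\tilde x_t+1/T),\ \lambda_R(Y)\}$ and $S=\mathcal S_{\theta_t}(Y)$.

We call a round *accepted* if $\xi_t=1$.

**Lemma 3.** *Each round of Algorithm 1 takes expected time $\mathcal O(d\log^2T)$. With probability at least $1-4\delta$, all comparator sequences satisfy*
$$\mathbf{Reg}^d_T(U_{1:T})\le121\eta T+\frac{27\ln(1+T^2/\delta)}{\eta}\big(1+C_T(U_{1:T})\big).$$

Combining logarithmically many copies removes the parameter $\eta$.

**Theorem 4.** *For $k=1$, there is an algorithm with expected time $\mathcal O(d\log^3T)$ per round and memory $\mathcal O(d\sqrt T)$ that has the following guarantee against adaptive nature. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all comparator sequences satisfy*
$$\mathbf{Reg}^d_T(U_{1:T})\le\mathcal O\Big(\sqrt{T\,(1+C_T(U_{1:T}))\log(T/\delta)}\Big).$$

The rate is optimal up to the logarithm, as one sees by repeating the static lower bound on $\Theta(1+C_T)$ consecutive blocks.

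### B. The Adaptive Sketched Mirror Descent Algorithm

A new difficulty appears when $k>1$. One direction may have a large gain while many weak directions compete for the remaining places. The weak directions force a low sampling rate, so the gain of the strong direction is estimated poorly. Nature can see this error and later bring up a competitor to exploit it. We therefore make the learner forget, at each doubling, by how much its strong directions lead.

Let $\eta=\sqrt{k/T}$ and $L=\lceil10\ln T\rceil$. For $j\ge0$, define a step size and a sketch size by
$$h^{(j)}=\max\{\eta,\ 2^{-j}L^{-5}\},\qquad\ell_j=\lceil6\eta T2^{-j}\rceil.$$
In place of the exponential, we use the link function
$$\phi(s)=\begin{cases}0,&s\le0,\\ s^L/L,&0\le s\le1,\\ \min\{1,\ s-1+1/L\},&s\ge1.\end{cases}$$
It is nondecreasing and 1-Lipschitz, and it equals $1$ on $[2,\infty)$.

> **Algorithm 2: Adaptive Sketched Mirror Descent**
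>
> Set $S=0$, $m=\mu=1$ and $j=0$. In round $t$:
>
> 1. Play $W_t=\phi(S-m)$ and observe $x_t$.
> 2. Set $h_t=h^{(j)}$ and draw $\xi_t\sim\mathrm{Bernoulli}(\eta/h_t)$. If $\xi_t=0$, end the round.
> 3. *Update.* Compute $Y=S+h_t\tilde x_t\tilde x_t^\top$ by Lemma 2.
> 4. *Normalize.* Let $\theta^*$ be the least $\theta\ge0$ with $\operatorname{tr}\phi(Y-m-\theta)\le k$. Find $\theta_t\in[\theta^*,\min\{\theta^*+\nu,h_t\}]$ by bisection. Add $\theta_t$ to both $m$ and $\mu$.
> 5. *Check the doubling condition.* If $\mu\ge2^{j+1}$, set $D_j=(Y-m-2)_+$, replace $Y$ by $Y-D_j$, and increase $j$ by one.
> 6. *Shrink.* Set $\sigma_t=\min\{\lambda_{\ell_j+1}(Y),m\}$, then $S=\mathcal S_{\sigma_t}(Y)$ and $m=m-\sigma_t$.

*Epoch* $j$ consists of the rounds that begin with index $j$. For the final index, define $D_j=(S-m-2)_+$ using the final state. An epoch is *sampled* if $h^{(j)}>\eta$. Only indices $j<L$ can be sampled, and every round of any other epoch is accepted.

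The first of the next two lemmas bounds the regret on the accepted rounds, with a credit for the discarded matrices $D_j$. The second shows that this credit covers the sampling error for all comparators at once.

**Lemma 5.** *On every run of Algorithm 2, every projector $U$ of rank $k$ satisfies*
$$\sum_{t=1}^T\xi_th_t\,x_t^\top(U-W_t)x_t\le6k-\sum_j\langle I-U,D_j\rangle.$$

**Lemma 6.** *There is a random variable $Z$ with $\mathbb EZ=0$ and $|Z|\le T$ such that, with probability at least $1-4LT^{-7}$, every projector $U$ of rank $k$ satisfies*
$$\sum_{t=1}^T(\eta-\xi_th_t)\,x_t^\top(U-W_t)x_t\le Z+112k+\sum_j\langle I-U,D_j\rangle.$$

**Theorem 7.** *Against adaptive nature, Algorithm 2 satisfies*
$$\mathbb E\,[\mathbf{Reg}^s_T]\le120\sqrt{kT}.$$
*Each round takes expected time $\mathcal O(dk\log^7T)$. With probability at least $1-T^{-7}$, the memory used is $\mathcal O(d\sqrt{kT})$ throughout.*

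We make two remarks.

- The maximum over $U$ is inside the expectation. The benchmark is the principal subspace of the points that actually arrived.
- The regret is optimal up to a constant when $k\le d/2$. The time exceeds the size of a basis by a polylogarithmic factor, which we have not tried to minimize.

## IV. Applications

### A. Tracking a Drifting Covariance

Let $k=1$. Suppose that in each round nature adaptively chooses a distribution on the unit ball with second moment $A_t$, and draws $x_t$ from it. Let $U_t^*$ project onto a top eigenvector of $A_t$, and define
$$C=\mathbb E\,C_T(U^*_{1:T}),\qquad V=\mathbb E\sum_{t=2}^T\|A_t-A_{t-1}\|.$$
The batching argument of [9], [19] gives a bound in terms of the better of the two measures.

**Corollary 8.** *Without knowing $C$ or $V$, the algorithm of Theorem 4 satisfies*
$$\mathbb E\sum_{t=1}^T\big(\lambda_1(A_t)-\langle P_t,A_t\rangle\big)\le\tilde{\mathcal O}\Big(\sqrt T+\min\big\{\sqrt{TC},\ T^{2/3}V^{1/3}\big\}\Big).$$

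### B. Zero-sum Games over Subspaces

Given $n\ge2$ points $a_1,\dots,a_n$ in the unit ball, with random access to their entries, consider
$$\mathrm{OPT}=\max_{0\preceq W\preceq I,\ \operatorname{tr}W\le k}\ \min_{i}\ a_i^\top Wa_i.$$
This is the semidefinite relaxation of finding a subspace that captures every point well. We solve it by the sampling scheme of Clarkson, Hazan and Woodruff [20], which was adapted to semidefinite programs in [21].

> Player I runs Algorithm 2. Player II keeps a weight on each point, initially $1$. In round $t$:
>
> 1. Player II draws $i_t$ in proportion to the weights and sends $x_t=a_{i_t}$.
> 2. For each basis vector $q$ of $P_t$, it draws independent coordinates $c,c'$ from the distribution $q(\cdot)^2$. It sets $v_t(i)=\sum_q\frac{a_i(c)a_i(c')}{q(c)q(c')}$ for every $i$.
> 3. It multiplies weight $i$ by $f(\beta v_t(i))$, where $f(u)=1-u+u^2/2$ and $\beta=\sqrt{2\ln n/((k+1)T)}$.

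Player II reacts to the earlier projectors, so a guarantee for oblivious nature would not apply.

**Proposition 9.** *The feasible matrix $\bar P=\frac1T\sum_tP_t$ satisfies*
$$\mathbb E\min_ia_i^\top\bar Pa_i\ge\mathrm{OPT}-\mathcal O\big(\sqrt{k\ln n/T}\big).$$
*Hence a solution with expected error $\varepsilon$ can be computed, in factored form, in expected time $\tilde{\mathcal O}(k^2(n+d)/\varepsilon^2)$.*

For $k=1$, this is the running time that [20] obtains for linear classification. With the learner of [6] in the same scheme, the bound for Player I would be $\tilde{\mathcal O}(d\min\{d,\varepsilon^{-2}\}\varepsilon^{-5/2})$.

## V. Conclusion

We showed that online PCA against adaptive nature admits minimax regret in nearly linear time per round. Forgetting keeps the iterates of low rank and limits the damage from sampling errors. Our time bounds hold in expectation and in exact arithmetic, and the bound in terms of $C_T$ is proved only for $k=1$. Extending that bound to larger $k$ at the same cost remains open.

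## Appendix : Proofs

***Proof of Lemma 1.*** For (a), the sum equals
$$\langle U_T,H_{T+1}\rangle+\sum_{t=2}^T\langle U_{t-1}-U_t,H_t\rangle\le\gamma+\gamma C_T(U_{1:T}).$$

For (b), let $H_1=0$ and $H_{t+1}=(H_t+B_t)_+$, so that $B_t\preceq H_{t+1}-H_t$. The matrix $H_t+B_t$ has at most one negative eigenvalue. By the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$,
$$\mathbb E_t\operatorname{tr}e^{H_{t+1}}\le1+\operatorname{tr}\big(e^{H_t}\mathbb E_te^{B_t}\big)\le1+\operatorname{tr}e^{H_t}.$$
Thus $\mathbb E\operatorname{tr}(e^{H_{t+1}}-I)\le T$ for $t\le T$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all these traces are at most $T^2/\delta$. Then $H_t\preceq\Lambda I$ for all $t$, and (a) applies. Constant sequences give the last claim. ∎

***Proof of Lemma 2.*** If $x$ has a component outside the range of $S$, append its normalization to the basis, with eigenvalue $0$. In each group of equal eigenvalues, apply a Householder reflection so that $x$ has at most one nonzero coordinate in the group. This costs $\mathcal O(d(\rho+1))$.

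Drop the coordinates of $x$ of magnitude below $\nu/(3\sqrt{\rho+1})$, and multiply the others by $1-\nu/3$. Call the remaining coordinates $z_1,\dots,z_r$. Their eigenvalues $s_1<\dots<s_r$ are at least $\nu$ apart. All other eigenpairs stay unchanged.

The eigenvalues $\omega_1<\dots<\omega_r$ of $\operatorname{diag}(s)+hzz^\top$ satisfy
$$1+\sum_i\frac{hz_i^2}{s_i-\omega}=\prod_i\frac{\omega_i-\omega}{s_i-\omega},\qquad\text{so that}\qquad hz_i^2=\frac{\prod_l(\omega_l-s_i)}{\prod_{l\ne i}(s_l-s_i)}.\tag{2}$$
They interlace: $s_1<\omega_1<s_2<\dots<s_r<\omega_r\le s_r+1$. If $|\omega_l-s_i|\le\nu/2$, then every other pole is at least $\nu/2$ from $\omega_l$, so $hz_i^2/|\omega_l-s_i|\le1+2/\nu$. Hence all distances $|\omega_l-s_i|$ are at least $T^{-\mathcal O(1)}$.

It follows that $\mathcal O(\log T)$ bisection steps per root give interlacing values $\tilde\omega_l$ for which every ratio $(\tilde\omega_l-s_i)/(\omega_l-s_i)$ lies within $\nu/(10r)$ of $1$. This costs $\mathcal O(r^2\log T)$.

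As in [17], define $\tilde z_i$ by the second formula in (2), with $\tilde\omega$ in place of $\omega$ and with the sign of $z_i$. Then $|\tilde z_i/z_i-1|\le\nu/3$, so the point $\tilde x$ with these coordinates satisfies both norm bounds. By partial fractions, the first identity in (2) holds for $\tilde z$ and $\tilde\omega$. The $\tilde\omega_l$ are therefore the exact eigenvalues of $\operatorname{diag}(s)+h\tilde z\tilde z^\top$, with eigenvectors proportional to $(\tilde z_i/(s_i-\tilde\omega_l))_i$.

The new basis is the old one multiplied by the Cauchy matrix $(1/(s_i-\tilde\omega_l))_{i,l}$ and two diagonal scalings. A vector can be multiplied by an $r\times r$ Cauchy matrix in $\mathcal O(r\log^2(2r))$ arithmetic operations [18]. We do this for each of the $d$ rows. Since $r\le\min\{d,\rho+1\}$, the time bound follows. ∎

***Proof of Lemma 3.*** Let $S_t$ be the sketch at the start of round $t$. Write
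$$\rho_t=\operatorname{rank}S_t,\qquad g_t=x_t^\top W_tx_t,\qquad\tilde g_t=\tilde x_t^\top W_t\tilde x_t,\qquad J=\sum_t\xi_th_t.$$
The symbol $\sum'$ denotes a sum over accepted rounds, and $\Lambda=\ln(1+T^2/\delta)$.

*Invariants and time.* Step 4 keeps $\rho_t\le R-1$. Hence $h_t\le1$ and $p_t\le2\eta/h_t=1/(\rho_t+1)$.

We also have $\operatorname{tr}(e^{S_t}-I)\le T$, by induction. Indeed, Golden–Thompson and $e^{h\tilde x\tilde x^\top}\preceq I+(e^h-1)\tilde x\tilde x^\top$ give
$$\operatorname{tr}(e^Y-I)\le T+(e^{h_t}-1)(T\tilde g_t+1)\le T(1+\theta_t),$$
and shrinking multiplies this trace by at most $e^{-\theta_t}$. So $\operatorname{tr}W_t\le1$ and $\|S_t\|\le\ln(1+T)\le\Lambda$. Lemma 2 and the bound on $p_t$ now give the running time.

*Total shrinkage.* The total trace added to the sketch is at most $J$. An accepted round removes at least $\theta_t\rho_{t+1}$, so $\sum'\theta_t\rho_{t+1}\le J$.

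Since $\lambda_R(Y)\le h_t$, we have $\theta_t\le4h_t=8\eta(\rho_t+1)$. Using $\rho_{t+1}\le\rho_t+1$ and telescoping,
$$\sum{}'\theta_t(\rho_t+1-\rho_{t+1})\le8\eta\sum{}'\big((\rho_t+1)^2-\rho_{t+1}^2\big)\le8\eta\sum{}'(2\rho_t+1)\le8J.$$
Adding these two bounds, and using $h_t\tilde g_t\le\theta_t$, gives
$$\sum{}'h_t^2\tilde g_t\le\sum{}'h_t\theta_t=2\eta\sum{}'(\rho_t+1)\theta_t\le18\eta J.$$

A round with $\theta_t=\lambda_R(Y)$ removes trace at least $R\theta_t$. Such rounds contribute at most $J/R\le4\eta J$ to $\sum'\theta_t$. In the other rounds, $\theta_t\le(h_t+h_t^2)\tilde g_t+2/T$. Since $\tilde g_t\le g_t+2\nu$, we obtain
$$\sum{}'\theta_t\le\sum{}'(h_t-h_t^2)g_t+40\eta J+2+2\nu T.\tag{3}$$

*Comparators.* By (1), an accepted round satisfies $h_tx_tx_t^\top\preceq S_{t+1}-S_t+\theta_t+3\nu$. Lemma 1(a) gives
$$\sum{}'h_tx_t^\top U_tx_t\le\Lambda(1+C_T)+\sum{}'\theta_t+3\nu T.\tag{4}$$

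*Concentration.* Each of the following holds with probability at least $1-\delta$.

1. For all comparators, $\eta\sum_tx_t^\top U_tx_t\le\sum'h_tx_t^\top U_tx_t+\Lambda(1+C_T)$. This is Lemma 1(b) for $B_t=(\eta-\xi_th_t)x_tx_t^\top$. Its hypothesis holds because, with $a=\|x_t\|^2$, concavity gives $e^{\eta a}(1-p_t(1-e^{-h_ta}))\le e^{\eta a}(1-\eta a)\le1$.
2. $\sum'(h_t-h_t^2)g_t\le\eta\sum_tg_t+\Lambda$. The function $\ln(2-e^{-h})$ has value $0$ and slope $1$ at zero, and second derivative at least $-2$ for $h\ge0$. So $e^{h-h^2}-1\le1-e^{-h}$, and $\mathbb E_te^{\xi_t(h_t-h_t^2)g_t}\le1+\eta g_t$. Apply Markov's inequality to the resulting supermartingale.
3. $J\le3\eta T+\Lambda$. This follows in the same way from $\mathbb E_te^{\xi_th_t}=1+\eta e^{h_t}\le e^{3\eta}$.
4. $\sum_t(g_t-x_t^\top P_tx_t)\le\sqrt{T\Lambda/2}\le\eta T+\Lambda/\eta$, by the Azuma–Hoeffding inequality.

Combining (3) and (4) with the first three events gives
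$$\eta\sum_t(x_t^\top U_tx_t-g_t)\le120\eta^2T+26\Lambda(1+C_T).$$
The fourth event completes the proof. ∎

***Proof of Theorem 4.*** Run $N=\lceil\frac12\log_2T\rceil$ copies of Algorithm 1, with $\eta=2^{-1},\dots,2^{-N}$. Each copy draws its own projector. Select one of them by randomized exponential weights on their realized gains. With probability at least $1-\delta'$, this loses at most $\sqrt{T\ln N/2}+\sqrt{T\ln(1/\delta')/2}$ against the best copy, even for adaptive nature [22, Ch. 4].

Apply Lemma 3 to every copy with $\delta'=\delta/(4N+1)$, and let $\Lambda=\ln(1+T^2/\delta')$. For a given comparator sequence, put $\eta^*=\sqrt{\Lambda(1+C_T)/T}\ge T^{-1/2}$. If $\eta^*>1/2$, the claim follows because the regret is at most $T$. Otherwise some copy has $\eta$ within a factor of two of $\eta^*$, and its bound gives the claim. A copy stores $\mathcal O(1/\eta)$ vectors, so the total memory is $\mathcal O(d\sqrt T)$. ∎

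***Proof of Lemma 5.*** *Invariants.* We always have $m\ge0$ and $\operatorname{tr}\phi(S-m)\le k$. Indeed, $Y-h_t\preceq S$ gives $\theta^*\le h_t$, so step 4 is well defined and restores the trace bound. Step 5 does not change $\phi(Y-m)$. Before rounding, step 6 changes an eigenvalue $y-m$ to $\max\{y,\sigma_t\}-m$. As $\sigma_t\le m$, this only moves eigenvalues within $(-\infty,0]$. Rounding can only lower them.

Since $h_t\le1$, the rank and norm of $Y$ are at most $T$. Every round of epoch $j$ begins with $2^j\le\mu<2^{j+1}$. Finally, $\mu-m$ is the sum of the $\sigma_t$ so far.

*Potential.* Let $F(s)=\int_0^s\phi$, and define
$$\Psi=\operatorname{tr}F(S-m)-\langle U,S-m\rangle,$$
with $Y$ in place of $S$ during steps 3–5. Initially $\Psi=k$. Since $F(s)\ge(s-2)_+$, we always have $\Psi\ge-2k$. The steps of an accepted round change $\Psi$ as follows.

- Step 3 adds $h_t\tilde x_t^\top(W_t-U)\tilde x_t+e_t$. With $B_\tau=S-m+\tau\tilde x_t\tilde x_t^\top$, the error is
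$$e_t=\int_0^{h_t}\tilde x_t^\top\big(\phi(B_\tau)-\phi(B_0)\big)\tilde x_t\,d\tau.$$
- Step 4 adds at most $k\nu$, because $\operatorname{tr}\phi(Y-m-\theta)>k$ for $0\le\theta<\theta^*$.
- Step 5 adds $-\langle I-U,D_j\rangle$ when it applies, because $F$ has slope one on $[2,\infty)$.
- Step 6 adds at most $k\nu$. The first term of $\Psi$ does not increase, and (1) bounds the change in the second.

We also subtract the last $D_j$ from the final sketch, as in step 5. Summing all the changes and replacing $\tilde x_t$ by $x_t$, we get
$$\sum_t\xi_th_tx_t^\top(U-W_t)x_t+\sum_j\langle I-U,D_j\rangle\le3k+(2k+2)\nu T+\sum{}'e_t.\tag{5}$$
Since $\nu T\le1/16$, it suffices to prove $\sum'e_t\le2k$.

*Error of one step.* Define the continuous function
$$\psi(s)=\begin{cases}0,&s\le0,\\ s^{L-1},&0\le s\le1,\\ \min\{1,2/s\},&s\ge1,\end{cases}$$
and let $G(s)=\int_0^s\psi$. Write $\phi[a,b]=(\phi(a)-\phi(b))/(a-b)$, with $\phi[a,a]=0$.

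For $a>b$ we have $0\le\phi[a,b]\le\psi(a)\le1$. For $a\le1$ this follows from convexity, and for $1\le a\le2$ from the Lipschitz bound. For $a>2$, use $1-\phi(b)\le\min\{1,(2-b)_+\}$ to get $\phi[a,b]\le1/(a-1)\le2/a$.

Let $A=B+\tau xx^\top$ with $\tau\ge0$ and $\|x\|\le1$. Let $(a_i,u_i)$ and $(b_l,v_l)$ be the eigenpairs of $A$ and $B$. Since $(a_i-b_l)\langle u_i,v_l\rangle=\tau\langle u_i,x\rangle\langle v_l,x\rangle$,
$$x^\top(\phi(A)-\phi(B))x=\tau\sum_{i,l}\phi[a_i,b_l]\langle u_i,x\rangle^2\langle v_l,x\rangle^2\le\tau\min\big\{1,\ x^\top(\psi(A)+\psi(B))x\big\}.$$
The first bound gives $e_t\le h_t^2/2$. Applying the second on finer and finer partitions of $[0,\tau]$ gives
$$\tilde x_t^\top(\phi(B_\tau)-\phi(B_0))\tilde x_t\le2\int_0^\tau\tilde x_t^\top\psi(B_s)\tilde x_t\,ds=2\big(\operatorname{tr}G(B_\tau)-\operatorname{tr}G(B_0)\big).$$
The right side is nondecreasing in $\tau$. Hence, with $m$ taken at the start of the round,
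$$e_t\le2h_t\Delta_t,\qquad\Delta_t\triangleq\operatorname{tr}G(Y-m)-\operatorname{tr}G(S-m).\tag{6}$$

*Sum of the errors.* The epochs that are not sampled contribute at most $\eta^2T/2=k/2$ in total.

Now fix a sampled epoch $j$. The definitions give $\psi(s)\le2L\phi(s)+2^{1-L}\mathbf 1\{s>0\}$, and $G(s)\le2L\phi(s)$ for $s\le T$. Step 3 raises the eigenvalues by at most $1$ in total, so $\operatorname{tr}\phi(Y-m)\le k+1$. Therefore
$$\operatorname{tr}G(Y-m)\le5Lk,\qquad\operatorname{tr}\psi(Y-m-s)\le5Lk\quad\text{for all }s\ge0.$$

In every accepted round of the epoch except the last, step 5 does not apply. Steps 4 and 6 lower each eigenvalue of $Y-m$ by at most $\theta_t+\nu$, so they lower $\operatorname{tr}G$ by at most $5Lk(\theta_t+\nu)$. These $\theta_t$ sum to at most $2^j$. Telescoping over the epoch,
$$\sum{}'\Delta_t\le5Lk(1+2^j+\nu T)\le15Lk\,2^j.$$
As $h^{(j)}=2^{-j}L^{-5}$, inequality (6) bounds the errors of this epoch by $30k/L^4$. There are at most $L$ sampled epochs, so together they contribute at most $k$. ∎

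***Proof of Lemma 6.*** In an epoch that is not sampled, $\eta-\xi_th_t=0$ and $\langle I-U,D_j\rangle\ge0$. So fix a sampled index $j$, and write $h=h^{(j)}$ and $D=D_j$ (zero if the index is never reached). Until the last paragraph, sums run over the rounds of epoch $j$. Set
$$\Sigma=\eta\sum x_tx_t^\top,\qquad\hat\Sigma=h\sum\xi_tx_tx_t^\top,\qquad N=\Sigma-\hat\Sigma.$$

*The discarded matrix covers the large directions.* Telescope (1) from the start of the epoch to the moment $D$ is defined. At that moment, the sketch is at most $D+m+2$, and $m$ plus the shrinkage of the epoch is at most $\mu\le2^{j+1}+1$. Thus
$$\hat\Sigma\preceq D+2^{j+1}+3+3\nu T\preceq D+6\cdot2^j.\tag{7}$$
Also $\operatorname{rank}D\le k$, since each eigenvector in the range of $D$ has weight one under $\phi$.

*A residual sequence.* We use a construction from [23], in the analysis only. Let $c=13\cdot2^j$. Starting from $Q_t=0$ in the first round of the epoch, let $\Pi_t$ project onto the eigenvectors of $Q_t$ with eigenvalue above $2c$, and set
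$$y_t=(I-\Pi_t)x_t,\qquad Q_{t+1}=Q_t+\eta y_ty_t^\top.$$
Once an eigenvalue exceeds $2c$, its eigenpair never changes again, and we call it *frozen*. So the ranges of the $\Pi_t$ are nested, and $\|Q_t\|\le2c+1\le27\cdot2^j$. Define $N'=\sum(\eta-\xi_th)y_ty_t^\top$.

*Concentration.* Let $\alpha=2^{-j}L^{-2}$ and $p=\eta/h$. For $a\in[0,1]$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $\mathbb E_te^{\pm\alpha a(p-\xi_t)}\le e^{\alpha^2pa}$.

The vectors $x_t,y_t$ and the epoch of round $t$ are determined before $\xi_t$ is drawn. So Lemma 1(b) applies to
$$B_t=\mathbf 1\{t\text{ is in epoch }j\}\,\big(\pm\alpha(p-\xi_t)-\alpha^2p\big)v_tv_t^\top,$$
both for $v_t=x_t$ and for $v_t=y_t$. Take $\delta=T^{-7}$, so that $\Lambda\le L$, and note that $hL/\alpha=L^{-2}$. With probability at least $1-4T^{-7}$,
$$\pm N\preceq\alpha\Sigma+L^{-2},\qquad\|N'\|\le27\cdot2^j\alpha+L^{-2}=28L^{-2}.\tag{8}$$
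We work on this event. By (7), (8) and $\alpha\le1/2$,
$$\Sigma\preceq2D+c,\qquad\text{and hence}\qquad\lambda_{k+1}(\Sigma)\le c.\tag{9}$$

*Few directions are frozen.* We count them by a determinant argument, in the spirit of [24]. Let $q_1,\dots,q_r$ be the frozen eigenvectors, frozen at the ends of rounds $t_1\le\dots\le t_r$. Then $\langle q_i,y_t\rangle$ equals $\langle q_i,x_t\rangle$ for $t\le t_i$, and equals $0$ afterwards.

Let $X$ and $X'$ be the matrices with rows $\sqrt\eta\,x_t^\top$ and $\sqrt\eta\,y_t^\top$. The $q_i$ are eigenvectors of $X'^\top X'$. Hence $X'q_i=s_iu_i$, where $s_i^2>2c$, the $u_i$ are orthonormal, and $u_i$ is supported on rounds $t\le t_i$. For $i\le l$,
$$u_i^\top Xq_l=u_i^\top X'q_l=s_i\mathbf 1\{i=l\}.$$
So the matrix $(u_i^\top Xq_l)_{i,l}$ is triangular with diagonal entries $s_i$. Its singular values are at most the corresponding ones of $X$. If $r>k$, then (9) gives
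$$(2c)^r\le\prod_{i\le r}\lambda_i(\Sigma)\le T^kc^{r-k},$$
so $2^r\le T^k$. In either case, $r\le kL$.

*Removing the dependence on $U$.* Let $M=N-N'$. With $z_t=\Pi_tx_t$, we have $x_tx_t^\top-y_ty_t^\top=z_tx_t^\top+y_tz_t^\top$. All the $z_t$ lie in the span of the $q_i$, so $\operatorname{rank}M\le2kL$.

Since $D\succeq0$, the matrix $-M-D$ has at most $2kL$ positive eigenvalues. By (8) and (9),
$$-M-D\preceq\alpha(2D+c)+29L^{-2}-D\preceq42L^{-2}.$$
Therefore $\langle I-U,-M-D\rangle\le84k/L$ for every $U$. It follows that
$$\langle U,N\rangle=\operatorname{tr}M+\langle U,N'\rangle+\langle I-U,-M\rangle\le\operatorname{tr}M+\langle I-U,D\rangle+112k/L.$$
Here $\operatorname{tr}M=\sum(\eta-\xi_th)\|\Pi_tx_t\|^2$, which does not depend on $U$.

Finally, sum over the at most $L$ sampled indices and take a union bound. The claim follows with
$$Z=\sum_{t=1}^T(\eta-\xi_th_t)\big(\|\Pi_tx_t\|^2-x_t^\top W_tx_t\big),$$
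where $\Pi_t=0$ outside sampled epochs. Its terms are martingale differences bounded by one. ∎

***Proof of Theorem 7.*** *Regret.* Adding Lemmas 5 and 6 gives
$$\eta\max_U\sum_tx_t^\top(U-W_t)x_t-Z\le118k$$
with probability at least $1-4LT^{-7}$. The left side never exceeds $2T$. Since $\mathbb EZ=0$ and $\mathbb E_tP_t=W_t$,
$$\eta\,\mathbb E\,[\mathbf{Reg}_T^s]\le118k+8LT^{-6}\le120k.$$

*Rank.* Let $J=\sum_t\xi_th_t$. In a sampled epoch, $L^5h_t\le1$. In any other epoch, $\xi_th_t=\eta$. In both cases $\mathbb E_t\exp(L^5\xi_th_t)\le\exp(2L^5\eta)$. Hence $J\le2\eta T+1\le3\eta T$, except with probability $e^{-L^5}\le T^{-7}$.

Assume $J\le3\eta T$. Shrinking by $\sigma\le\lambda_{\ell_i+1}(Y)$ removes trace at least $\ell_i\sigma$. So the total shrinkage done with index $i$ is at most $J/\ell_i\le2^{i-1}$. This remains true if the current shrinkage is replaced by the full value $\lambda_{\ell_j+1}(Y)$. At step 6 we therefore have
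$$(\mu-m)+\lambda_{\ell_j+1}(Y)\le\sum_{i=0}^j2^{i-1}<2^j\le\mu.$$
So $\sigma_t=\lambda_{\ell_j+1}(Y)$, and the rank of the sketch is at most $\ell_j\le\ell_0=\mathcal O(\sqrt{kT})$. This proves the memory bound.

*Time.* Playing costs $\mathcal O(dk+k\log T)$. An accepted round with a sketch of rank $\rho$ costs a further $\mathcal O(d(\rho+1)\log^2T)$, including the bisection and the prefix sums. If $\rho\le\ell_j$, then the acceptance probability times $\rho+1$ is at most
$$\frac{\eta}{h^{(j)}}\big(6\eta T2^{-j}+2\big)\le6kL^5+2.$$
The event $\rho>\ell_j$ has probability at most $T^{-7}$, and $\rho\le T$ always. The expected time per round is thus $\mathcal O(dk\log^7T)$. ∎

***Proof of Corollary 8.*** Suppose each $U_t$ is determined by $A_1,\dots,A_t$. Theorem 4 with $\delta=1/T$ and Jensen's inequality give
$$\mathbb E\sum_t\langle U_t-P_t,A_t\rangle=\mathbb E\,\mathbf{Reg}^d_T(U_{1:T})\le\tilde{\mathcal O}\Big(\sqrt{T(1+\mathbb EC_T(U_{1:T}))}\Big).$$
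Taking $U_t=U_t^*$ proves the bound in terms of $C$.

Next, split the horizon into batches of length $b$, and let $U_t=U_s^*$, where $s$ is the first round of the batch containing $t$. Then $C_T(U_{1:T})\le2T/b$ and $\lambda_1(A_t)-\langle U_t,A_t\rangle\le2\|A_t-A_s\|$. The total error is at most $\tilde{\mathcal O}(T/\sqrt b)+2bV$. Choose $b=\min\{T,\lceil(T/V)^{2/3}\rceil\}$, and use $V\le T$. ∎

***Proof of Proposition 9.*** Let $\pi_t$ be Player II's distribution, and let $g_t(i)=a_i^\top P_ta_i\in[0,1]$. Given the past and $P_t$, the terms of $v_t(i)$ are independent, with means $\langle a_i,q\rangle^2$ and second moments at most one. So $v_t(i)$ has mean $g_t(i)$ and second moment at most $k+1$.

Put $\kappa=\beta^2(k+1)/2$, and let $\Omega$ be the final total weight. Since $f>0$ and $\ln u\le u-1$,
$$\mathbb E\ln\Omega\le\ln n-\beta\,\mathbb E\sum_t\langle\pi_t,g_t\rangle+\kappa T.$$
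For a lower bound, we use $f(u)f(-u)=1+u^4/4\ge1$, as in [25]. The variables
$$Z_i=\sum_t\big(\ln f(-\beta v_t(i))-\beta g_t(i)-\kappa\big)$$
satisfy $\mathbb Ee^{Z_i}\le1$, so $\mathbb E\max_iZ_i\le\ln n$. Moreover, $\ln\Omega\ge-\beta\sum_tg_t(i)-\kappa T-Z_i$ for every $i$. Combining the two bounds,
$$\mathbb E\min_i\sum_tg_t(i)\ge\mathbb E\sum_t\langle\pi_t,g_t\rangle-2\sqrt{2(k+1)T\ln n}.$$

Given the past, $i_t$ and $P_t$ are independent. So the expectation on the right is Player I's expected gain. For any sequence of points $a_{i_t}$, the optimal $W$ gains at least $T\cdot\mathrm{OPT}$, and so does the best projector of rank $k$. By Theorem 7, Player I's expected gain is at least $T\cdot\mathrm{OPT}-120\sqrt{kT}$. This proves the error bound.

Player II spends $\mathcal O(k(n+d))$ time per round. Taking $T=\Theta(k\ln n/\varepsilon^2)$ gives the running time. ∎
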